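\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}\def\ZZ{\mathbb{Z}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}\def\bu{\mathbf{u}}
\def\bA{\mathbf{A}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bI{\mathbf{I}}
\def\bT{\mathbf{T}}\def\bG{\mathbf{G}}
\def\btheta{\boldsymbol{\theta}}\def\beps{\boldsymbol{\varepsilon}}
\def\bSigma{\boldsymbol{\Sigma}}\def\bzeta{\boldsymbol{\zeta}}
\def\bxi{\boldsymbol{\xi}}\def\bPi{\boldsymbol{\Pi}}
\def\calF{\mathcal{F}}\def\calN{\mathcal{N}}\def\calR{\mathcal{R}}
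\def\calL{\mathcal{L}}\def\calH{\mathcal{H}}\def\calS{\mathcal{S}}
\def\calE{\mathcal{E}}\def\calV{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Estimation of Smooth Functions with Large Fourier Norm in Shift Models:
Sharp Threshold and Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\bx_1,\dots,\bx_n$ be i.i.d.\ vectors in $\RR^d$ with unknown mean $\btheta$, and let $f$ be a given function whose Fourier transform has $s$-th absolute moment at most $B$. Zhou and Li estimated $f(\btheta)$ efficiently when the noise is Gaussian with effective rank $n^\alpha$, $s>1/(1-\alpha)$, and $B$ is comparable to the gradient of $f$. They asked what happens for large $B$ and for heavy tails. We answer both questions for functions with a bounded H\"older gradient. A new Fourier estimator is asymptotically efficient whenever $s>1$ and $B=o(n^{(s-1)/2}\log^{s/2}n)$. The dimension is arbitrary, and the noise may have any unknown law with bounded covariance. The condition on $B$ is sharp, including the logarithm. We also find the minimax rate for all $d$ and $B$ for which consistent estimation is possible, and the exact asymptotic minimax risk when $d$ is large. The estimator damps the Fourier transform along a small number of directions determined by $f$, which lets it use frequencies of order $\sqrt{n\log n}$.
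\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{model}
\bx_j=\btheta+\beps_j,\qquad j=1,\dots,n,
\end{equation}
where $\btheta\in\RR^d$ is unknown and the $\beps_j$ are i.i.d.\ with mean zero and covariance matrix $\bSigma$. The data are scaled so that $\|\bSigma\|_{op}\le1$; nothing else is known about the noise. We want to estimate $f(\btheta)$ for a given $f:\RR^d\to\RR$. The dimension, the function and the noise law may all change with $n$. The benchmark is the efficient variance
\[
\sigma_f^2(\btheta):=w^2/n,\qquad w:=\|\bSigma^{1/2}\nabla f(\btheta)\|.
\]

Smoothness thresholds for efficient estimation go back to \cite{INK,Nem}. For Gaussian noise and a H\"older ball of order $s$, Koltchinskii and Zhilova \cite{KZ} proved efficiency when the effective rank $\mathbf r(\bSigma)={\rm tr}(\bSigma)/\|\bSigma\|_{op}$ is $o(n^{1-1/s})$, and gave a matching lower bound for $\bSigma=\bI_d$. Zhou, Li and Zhang \cite{ZLZ}, Koltchinskii and Li \cite{KL}, and Chang and Kuchibhotla \cite{CK} reached the same range for non-Gaussian data. More is known for additive functions \cite{LNS,CL,CC,ZLadd,ZLZ}, where the noise averages over the coordinates and logarithmic gains occur; see also the survey in \cite[Section 1.1]{CK}.

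Our starting point is the paper of Zhou and Li \cite{ZL}, which measures smoothness by a weighted $L^1$ norm $\|f\|_{s,\infty,1}$ of the Fourier transform. Its main result, Theorem 5.1, gives asymptotic normality and efficiency for Gaussian noise under the conditions
\begin{equation}\label{old}
\mathbf r(\bSigma)=O(n^\alpha),\quad \alpha<1,\qquad s>\frac1{1-\alpha},\qquad \|\bSigma\|_{op}^{1/2}\|f\|_{s,\infty,1}=O(w).
\end{equation}
The last condition is the most restrictive. It already fails for $e^{-\|\btheta\|^2/2}$, which has a bounded gradient and a norm of order $d^{s/2}$. Section 9 of \cite{ZL} asks whether the threshold is sharp for large norms, for a minimax lower bound in terms of the norm, and for an extension to heavy tails.

In Sections \ref{sec:est} and \ref{sec:bias} we construct and analyze a new estimator $\hat f$. Suppose that $\nabla f$ is bounded and H\"older continuous of order $\beta-1\in(0,1]$, with constants of order $w$. In Section \ref{sec:normal} we prove that $\hat f$ is efficient under model \eqref{model}, in every dimension and for every $s>1$, as soon as
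\begin{equation}\label{new}
\|f\|_{s,\infty,1}=o\big(w\,n^{(s-1)/2}\log^{s/2}n\big).
\end{equation}
This covers every case allowed by \eqref{old}. For a function of norm $B$, the leading remainder is $B(n\log n)^{-s/2}$. The results for H\"older balls, applied through the embedding of the Fourier class, give $B(\mathbf r(\bSigma)/n)^{s/2}$. No additive structure is assumed.

In Section \ref{sec:lower} we show that \eqref{new} cannot be weakened. With $\rho=B(n\log n)^{-s/2}$ and $\rho_0=(d/(n\log n))^{\beta/2}$, the minimax root mean squared error is of order
\begin{equation}\label{rateintro}
n^{-1/2}+\min\big\{\rho,\ \ \rho_0\log^{\beta/2}(e+\rho/\rho_0),\ \ (d/n)^{\beta/2}\big\}
\end{equation}
whenever this quantity is bounded. For large $d$ we also obtain the exact constant. In the case $B=d^{s/2}$ singled out in \cite{ZL}, the boundary for efficiency is $d\asymp n^{1-1/s}\log n$. Thus the exponent $1/(1-\alpha)$ is sharp, but efficiency still holds at $s=1/(1-\alpha)$. Section \ref{sec:unknown} gives confidence intervals that do not use $\bSigma$, and Section \ref{sec:proofs} contains the proofs.

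\section{Preliminaries and Notations}
\subsection{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a tensor. For a random scalar or vector, $\|X\|_{L^2}:=\EE^{1/2}\|X\|^2$. The tensor of $k$-th derivatives of $h$ is $\nabla^kh$. Sample means over all $n$ observations are $\bar\bx$ and $\bar\beps$. Throughout, $\bxi\sim\calN(0,\bI_d)$ and
\[
\calH_uh(\btheta):=\EE h(\btheta+\sqrt u\,\bxi).
\]
The heat operator $\calH_u$ multiplies the Fourier transform by $e^{-u\|\bzeta\|^2/2}$. Constants implicit in $\lesssim$ and $\asymp$ depend only on the parameters declared fixed, and never on $n$, $d$ or $B$.

\subsection{Besov-Type Norm and the Function Class}
We consider real functions $f(\btheta)=\int e^{i\ip{\bzeta}{\btheta}}\mu(d\bzeta)$, where $\mu$ is a finite complex measure, and set
\[
|f|_s:=\int\|\bzeta\|^s\,|\mu|(d\bzeta)\ \le\ \|f\|_{s,\infty,1}:=\int(1\vee\|\bzeta\|^s)\,|\mu|(d\bzeta).
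\]
For absolutely continuous $\mu$, the second quantity is the norm of \cite{ZL}. It is also known as a spectral Barron norm \cite{Barron}.

\begin{dfn}
Let $s>1$ and $\beta\in[1,2]$. The class $\calF^{s,\beta}(B,L,H)$ consists of the functions above such that, for all $\bx,\by\in\RR^d$,
\[
|f|_s\le B,\qquad \|\nabla f(\bx)\|\le L,\qquad \|\nabla f(\bx)-\nabla f(\by)\|\le H\|\bx-\by\|^{\beta-1}.
\]
\end{dfn}

Since $|e^{ix}-1|\le2|x|^{\beta-1}$, the ball $\|f\|_{s,\infty,1}\le B$ is contained in $\calF^{s,s\wedge2}(B,B,2B)$. The case of interest is $B\gg L\vee H$. Here are two examples with $\beta=s\wedge2$ and $L,H=O(1)$.
\begin{enumerate}
\item Location-scale mixtures $\int e^{-u\|\btheta-\by\|^2/2}G(du,d\by)$ with $\int(1+u^{s/2})\,d|G|\le1$ have $B\lesssim d^{s/2}$.
\item Networks $\sum_{j\le J}c_jh((\mathbf W\btheta)_j)$ with $\sum c_j^2\le1$, $\|\mathbf W\|_{op}\le1$ and $\|h\|_{s,\infty,1}\le1$ have $B\le\sqrt J$.
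\end{enumerate}

\section{Bias Reduction and Estimator Construction}\label{sec:est}
Following Kolmogorov \cite{Kol}, the estimator of \cite{ZL} integrates an unbiased estimator of $e^{i\ip{\bzeta}{\btheta}}$ against $\mu$ over a ball $\|\bzeta\|\le R$. For Gaussian noise the integrand is $e^{i\ip{\bzeta}{\bar\bx}+\ip{\bSigma\bzeta}{\bzeta}/2n}$. Its second moment can be as large as $e^{R^2/n}$, and the analysis in \cite{ZL} stops at $R=\sqrt n$. We make two changes.

The first removes the need to know the noise law. Put
\[
M:=\lceil20\sqrt{n\log n}\rceil,\qquad K:=4M+1,\qquad m:=n-K,\qquad v:=1/(m-M).
\]
We always take $n$ so large that $M\ge s$ and $m-M\ge n/2$. Then $1\le nv\le2$, and $nv\to1$. Let $c(\bzeta)$ be the median of the $K$ numbers $\ip{\bzeta}{\bx_j}$, $j>m$, and define
\begin{equation}\label{ehat}
\hat e(\bzeta):=e^{ic(\bzeta)}\sum_{k=0}^{M-1}\frac{i^k}{k!}\binom mk^{-1}\sum_{1\le j_1<\dots<j_k\le m}\ \prod_{l=1}^k\big(\ip{\bzeta}{\bx_{j_l}}-c(\bzeta)\big).
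\end{equation}
This is the $U$-statistic Taylor expansion of \cite{ZLZ}, centered at an independent pilot as in \cite{KL,CK}. Here each frequency has its own scalar pilot, so $\btheta$ never has to be estimated in norm.

The second change lets $R$ exceed $\sqrt n$. Errors at nearly orthogonal frequencies are nearly uncorrelated and average out in the integral. The difficulty lies in the directions along which $\mu$ concentrates, and there can only be few of them. Let
\[
\bA:=\int_{\bzeta\ne0}\bzeta\bzeta^T\|\bzeta\|^{s-2}\,|\mu|(d\bzeta).
\]
Given an integer $N\ge1$, let $\bP$ be the orthogonal projection onto $N\wedge d$ leading eigenvectors of $\bA$, and let $\bQ:=\bI_d-\bP$. As ${\rm tr}(\bA)\le B$,
\begin{equation}\label{QAQ}
\|\bQ\bA\bQ\|_{op}\le B/N.
\end{equation}
The range of $\bP$ is a Fourier analogue of an active subspace \cite{CDW}. We smooth $f$ along it, at a cost that depends on $N$ and not on $d$. For a parameter $\lambda\ge2$, set
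\[
R:=\sqrt{\lambda/v},\qquad t:=\lambda v,\qquad \chi(\bzeta):=e^{-t\|\bP\bzeta\|^2/2}\,\mathbf 1\{\|\bzeta\|\le R\}.
\]
The estimators of $f(\btheta)$ and $\nabla f(\btheta)$ are
\begin{equation}\label{fhat}
\hat f:=\int\chi(\bzeta)\hat e(\bzeta)\,\mu(d\bzeta),\qquad
\hat\bG:=\int i\bzeta\,\chi(\bzeta)\hat e(\bzeta)\,\mu(d\bzeta).
\end{equation}
Both are real, because $\hat e(-\bzeta)=\overline{\hat e(\bzeta)}$.

\section{Bound on the Bias and the Remainder}\label{sec:bias}
The error of $\hat f$ is governed by three quantities:
\begin{gather*}
\Delta:=|\mu|\{\|\bzeta\|>R\}+H(tN)^{\beta/2},\qquad
\Gamma:=\lambda e^{\lambda/2}N^{-1/2}BR^{-s},\\
\calE:=\lambda^{-1/2}\Delta+\Gamma+e^{-\lambda/(5s)}Ln^{-1/2}.
\end{gather*}
The first term of $\Delta$ is at most $BR^{-s}$.

\begin{theorem}\label{thm:bias}
Under model \eqref{model}, let $f\in\calF^{s,\beta}(B,L,H)$, $2\le\lambda\le\log n$ and $1\le N\le n$. For all $d$ and $\btheta$, with a constant $C_s$ depending only on $s$,
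\begin{align}
|\EE\hat f-f(\btheta)|&\le\Delta+\Gamma,\label{b1}\\
\big\|\hat f-\EE\hat f-\ip{\nabla f(\btheta)}{\bar\beps}\big\|_{L^2}&\le C_s\calE,\label{b2}\\
\big\|\hat\bG-\nabla f(\btheta)\big\|_{L^2}&\le C_s\sqrt n\,\calE.\label{b3}
\end{align}
\end{theorem}

\begin{remark}
In $\Gamma$, the noise amplification $e^{\lambda/2}$ is offset by $N^{-1/2}$. Hence $R^2$ can be almost $n\log N$, and the nonlinear fluctuations are then of smaller order than $BR^{-s}+H(tN)^{\beta/2}+Ln^{-1/2}$. No constant multiplies $\Delta$ in \eqref{b1}, which leads to the exact risk in Theorem \ref{thm:exact}.
\end{remark}

\section{Asymptotic Normality and Efficiency}\label{sec:normal}
For $\beta>1$ we use the following tuning, which does not involve $B$, $L$, $H$ or $d$:
\begin{equation}\label{tuning}
\gamma:=\frac{\beta-1}{3\beta},\qquad \lambda=\gamma\log n,\qquad N=\lceil n^{2\gamma}\rceil.
\end{equation}

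\begin{theorem}\label{thm:main}
Fix $s>1$ and $\beta\in(1,2]$. Under model \eqref{model}, let $f\in\calF^{s,\beta}(B,L,H)$ and let $\hat f$ be tuned by \eqref{tuning}. For $n\ge n_0(s,\beta)$ and all $d$ and $\btheta$,
\begin{equation}\label{linear}
\big\|\hat f-f(\btheta)-\ip{\nabla f(\btheta)}{\bar\beps}\big\|_{L^2}
\le C_{s,\beta}\Big(\frac{B}{(n\log n)^{s/2}}+\frac{L+H}{n^{1/2+\gamma/(5s)}}\Big).
\end{equation}
Consider any sequence of such problems in which $w>0$ and, for a fixed $\tau$,
\begin{equation}\label{cond}
L\vee H\le\tau w,\qquad B=o\big(w\,n^{(s-1)/2}\log^{s/2}n\big).
\end{equation}
Then
\begin{equation}\label{eff}
\frac{\EE(\hat f-f(\btheta))^2}{\sigma_f^2(\btheta)}\to1.
\end{equation}
If $Y:=\ip{\nabla f(\btheta)}{\beps_1}/w$ also satisfies the Lindeberg condition
\begin{equation}\label{lind}
\EE\,Y^2\mathbf 1\{|Y|>\eta\sqrt n\}\to0\quad\text{for every }\eta>0,
\end{equation}
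as it always does for Gaussian noise, then $(\hat f-f(\btheta))/\sigma_f(\btheta)\Rightarrow\calN(0,1)$.
\end{theorem}

\begin{remark}
To recover the setting of \cite[Theorem 5.1]{ZL}, put $\sigma^2=\|\bSigma\|_{op}=O(1)$, divide the data by $\sigma$, and replace $f$ by $f(\sigma\,\cdot)$. This leaves $w$ unchanged. With $\beta=s\wedge2$, the last condition in \eqref{old} makes $B$, $L$ and $H$ all $O(w)$, so \eqref{cond} holds. The other conditions in \eqref{old} are not needed.
\end{remark}

\begin{remark}
Let $w\asymp1$. The mixtures of Section 2.2 are estimated efficiently when $d=o(n^{1-1/s}\log n)$, and the networks when $J=o(n^{s-1}\log^sn)$. For $s\ge2$ the latter allows $d=J\gg n$ with $\bSigma=\bI_d$. For that covariance, the theorems of \cite{KZ,ZLZ,KL,CK} for smoothness $s$ require $d=o(n^{1-1/s})$. Those theorems apply to whole H\"older balls, which ours does not.
\end{remark}

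\begin{remark}
For Gaussian noise, $\sigma_f^2$ remains the local minimax variance under \eqref{cond}, by the argument of \cite{KZ,ZL}. Consider the path $\btheta_y=\btheta+y\bSigma\nabla f(\btheta)/(w\sqrt n)$, $|y|\le c$. It stays within $c/\sqrt n$ of $\btheta$ and has Fisher information $1$. Since $H\le\tau w$, both $\frac d{dy}f(\btheta_y)$ and $\sigma_f(\btheta_y)$ equal $(1+o(1))\sigma_f(\btheta)$ uniformly in $y$. By inequality \eqref{vt} below, the normalized maximal risk of any estimator is at least $(1+\pi^2/c^2)^{-1}-o(1)$.
\end{remark}

\section{Lower Bounds and Minimax Risk}\label{sec:lower}
In this section $s$, $\beta$ and $L,H>0$ are fixed. Since $f$ is given, the estimator may depend on it, and we define
\[
\calR:=\sup_{f\in\calF^{s,\beta}(B,L,H)}\ \inf_T\ \sup\ \EE\big(T(\bx_1,\dots,\bx_n)-f(\btheta)\big)^2.
\]
The inner supremum is over $\btheta\in\RR^d$ and over any family of noise laws allowed by \eqref{model} that contains $\calN(0,\bI_d)$. The results are the same for all such families.

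\begin{theorem}\label{thm:rate}
Let $s>1$ and $\beta\in(1,2]$. Put
\[
\rho:=\frac B{(n\log n)^{s/2}},\quad \rho_0:=\Big(\frac d{n\log n}\Big)^{\beta/2},\quad
k_*:=\log n\wedge\log\Big(e+\frac\rho{\rho_0}\Big),\quad \psi:=\rho\wedge\rho_0k_*^{\beta/2}.
\]
For $n\ge n_0(s,\beta)$, all $d\ge1$ and all $B\ge1$,
\[
1\wedge(n^{-1}+\psi^2)\ \lesssim\ \calR\ \lesssim\ n^{-1}+\psi^2.
\]
\end{theorem}

\begin{remark}
This is the rate \eqref{rateintro}. While $\rho\le\rho_0$, the dimension plays no role. Once $\rho/\rho_0$ is a power of $n$, we reach the rate $n^{-1}+(d/n)^\beta$ of the H\"older ball of order $\beta$ \cite{KZ}. In between, the risk depends logarithmically on $B$.

For bounded $B$ the rate is $n^{-1}$ in every dimension, so a given function of bounded norm has no dimension-dependent smoothness threshold. (The bound $(d/n)^s$ of \cite[Theorem 6.1]{ZL} is stated with the supremum over $f$ inside the infimum.) For $B=d^{s/2}$, $\beta\le s$ and $d\le n\log n$, we get
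\[
\calR\asymp n^{-1}+\big(d/(n\log n)\big)^s.
\]
For this choice of $B$ and $\beta$, consistent estimation is possible if and only if $d=o(n\log n)$.
\end{remark}

When the dimension is large, the constant can be identified as well.

\begin{theorem}\label{thm:exact}
Let $s>1$, $\beta\in[1,2]$, and let $B\to\infty$ with $B=o((n\log n)^{s/2})$. Put
\[
b:=\frac B{n^{(s-1)/2}},\quad \Lambda:=\Big(1-\frac1\beta\Big)\log n+\frac2\beta\log(e+b),\quad
a_*:=\frac B{(n\Lambda)^{s/2}},\quad D:=n\Lambda a_*^{2/\beta}.
\]
If $\beta=1$, assume that $b\to\infty$. If $D=o(d)$, then
\begin{equation}\label{exact}
\calR=(1+o(1))\Big(\frac{L^2}n+\frac{B^2}{(n\Lambda)^s}\Big).
\end{equation}
The upper bound holds for every $d$. It is attained by $\hat f$ with $\lambda=\Lambda-(s+5)\log\Lambda$ and $N=\lceil\lambda^3e^\lambda\rceil$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $\beta\in(1,2]$, $c>0$, $B=c\,n^{(s-1)/2}\log^{s/2}n$ and $n^{1-1/\beta}\log n=o(d)$. Then
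\[
n\calR\to L^2+c^2\Big(\frac\beta{\beta-1}\Big)^s.
\]
Moreover, there are $f=f_n\in\calF^{s,\beta}(B,L,H)$ with $\|\nabla f\|\ge L/4$ on the unit ball such that, for standard Gaussian noise,
\[
\liminf_{n\to\infty}\ \inf_T\sup_{\|\btheta\|\le1}\frac{\EE(T-f(\btheta))^2}{\sigma_f^2(\btheta)}>1.
\]
\end{corollary}

\begin{remark}
Thus no estimator satisfies \eqref{eff} if $o$ is replaced by $O$ in \eqref{cond}. For $B=d^{s/2}$ and $\beta<s$, the corollary applies at $d\asymp n^{1-1/s}\log n$, which is therefore the exact boundary. The H\"older condition in Theorem \ref{thm:main} cannot be omitted either: for $\beta=1$, \eqref{exact} gives $n\calR\to\infty$ as soon as $B\gg n^{(s-1)/2}$.
\end{remark}

\begin{remark}
The functions in our lower bounds satisfy $\|f\|_{s,\infty,1}\le B$, not only $|f|_s\le B$. They are trigonometric series. Multiplying them by $e^{-\eta\|\btheta\|^2}$ makes $\mu$ absolutely continuous. For small $\eta$, this changes the norm, the bounds on the first two derivatives and the Bayes risks by arbitrarily little. So the results also hold for the norm exactly as defined in \cite{ZL}.
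\end{remark}

\section{Inference with Unknown Covariance Matrix}\label{sec:unknown}
The estimator $\hat f$ does not use $\bSigma$, but a confidence interval requires $w$. In our range, neither $\btheta$ nor $\bSigma$ need be consistently estimable in norm. By \eqref{b3}, the vector $\nabla f(\btheta)$ is. Compute $\hat\bG$ from the first $\lfloor n/2\rfloor$ observations, using \eqref{tuning} for that sample size. Let $\hat w^2$ be the empirical variance of $\ip{\hat\bG}{\bx_j}$ over the remaining observations.

\begin{theorem}\label{thm:student}
In the setting of Theorem \ref{thm:main}, assume \eqref{cond} and \eqref{lind}. Then $\hat w/w\to1$ in probability, and
\[
\sqrt n\,\big(\hat f-f(\btheta)\big)/\hat w\Rightarrow\calN(0,1).
\]
\end{theorem}

\section{Conclusion and Discussion}
For functions with a bounded H\"older gradient, the Fourier norm decides whether efficient estimation is possible in high dimension, and its critical size is $n^{(s-1)/2}\log^{s/2}n$. An unknown noise law with two moments costs nothing, even in the leading constant of \eqref{exact}.

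Several questions remain. When $d=O(D)$ we know the rate for $\beta>1$, but not the constant. We have not treated classes with separate bounds on derivatives of order above two. Finally, the results are statistical: evaluating \eqref{fhat} requires integration against $\mu$, and the numerical constants were not chosen with small samples in mind.

\section{Proofs}\label{sec:proofs}
The lemmas stated along the way are proved in Section \ref{sec:lemmas}.

\subsection{Proof of Theorem \ref{thm:bias}}
In this subsection, implicit constants depend only on $s$. Put
\[
U_k(\bzeta):=\binom mk^{-1}\sum_{j_1<\dots<j_k\le m}\ \prod_{l=1}^k\ip{\bzeta}{\beps_{j_l}},\qquad
W(\bzeta):=\sum_{k=0}^{M-1}\frac{i^k}{k!}U_k(\bzeta).
\]
The first lemma shows that the pilot has a negligible effect.

\begin{lemma}\label{lem:pilot}
If $\|\bzeta\|\le R$, then $\|\hat e(\bzeta)-e^{i\ip{\bzeta}{\btheta}}W(\bzeta)\|_{L^2}\le2^{1-M}(\|\bzeta\|/R)^s$.
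\end{lemma}

The next two lemmas bound Hilbert--Schmidt norms of derivatives with no dependence on $d$. For a tensor $\bT$, we write $\bQ\bT$ for the result of applying $\bQ$ to its first index.

\begin{lemma}\label{lem:mixed}
Let $k\ge1$, and let $\varphi$ be measurable with $|\varphi(\bzeta)|\|\bzeta\|^{k-s}\le\Phi$ for $\bzeta\ne0$. Then
\[
\Big\|\bQ\int\bzeta^{\otimes k}\varphi(\bzeta)\,\mu(d\bzeta)\Big\|\le\Phi BN^{-1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:hermite}
Let $\bPi$ be an orthogonal projection, $u>0$, and let $h$ be continuous with at most linear growth. Put $h_u(\btheta)=\EE h(\btheta+\sqrt u\,\bPi\bxi)$, and let $\nabla_{\bPi}^k$ denote derivatives along the range of $\bPi$. Then
\[
\sum_{k\ge0}\frac{u^k}{k!}\|\nabla^k_{\bPi}h_u(\btheta)\|^2=\EE\,h(\btheta+\sqrt u\,\bPi\bxi)^2.
\]
\end{lemma}

Write $f=f_\le+f_>$ according to whether $\|\bzeta\|\le R$ or $\|\bzeta\|>R$. Let $\calS h(\btheta):=\EE h(\btheta+\sqrt t\,\bP\bxi)$, and put
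\[
g(\btheta):=\int\chi(\bzeta)e^{i\ip{\bzeta}{\btheta}}\mu(d\bzeta),\qquad\text{so that}\qquad g=\calS f_\le=\calS f-\calS f_>.
\]

\medskip\noindent\emph{Step 1: $g$ and $\nabla g$ are close to $f$ and $\nabla f$.}
The H\"older condition gives
\begin{equation}\label{taylor}
|f(\btheta+\by)-f(\btheta)-\ip{\nabla f(\btheta)}{\by}|\le H\|\by\|^\beta.
\end{equation}
As $\EE\|\bP\bxi\|^2\le N$, Jensen's inequality yields $|\calS f-f|\le H(tN)^{\beta/2}$ and $\|\nabla\calS f-\nabla f\|\le H(tN)^{(\beta-1)/2}$. Also $|\calS f_>|\le|\mu|\{\|\bzeta\|>R\}$. The inequality $xe^{-tx^2/2}\le t^{-1/2}$ and Lemma \ref{lem:mixed} with $k=1$ give, respectively,
\[
\|\bP\nabla\calS f_>\|\le t^{-1/2}|\mu|\{\|\bzeta\|>R\},\qquad \|\bQ\nabla\calS f_>\|\le BR^{1-s}N^{-1/2}.
\]
Using $t=\lambda v$ and $vR^2=\lambda$, we obtain at every point
\begin{equation}\label{step1}
|g-f|\le\Delta,\qquad \sqrt v\,\|\nabla g-\nabla f\|\le\lambda^{-1/2}\Delta+\Gamma.
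\end{equation}

\medskip\noindent\emph{Step 2: the higher derivatives of $g$ are small.}
We claim that
\begin{equation}\label{step2}
\calV^2:=\sum_{k\ge2}\frac{v^k}{(k-1)!}\|\nabla^kg(\btheta)\|^2\lesssim\calE^2.
\end{equation}
Decompose a symmetric tensor $\bT$ of order $k$ orthogonally, according to the first index that lies in the range of $\bQ$. This gives $\|\bT\|^2\le\|\bP^{\otimes k}\bT\|^2+k\|\bQ\bT\|^2$. Hence $\calV^2\le\calV_1^2+\calV_2^2$, where
\[
\calV_1^2:=\sum_{k\ge2}\frac k{\lambda^k}\frac{t^k}{k!}\|\nabla_{\bP}^kg(\btheta)\|^2,\qquad
\calV_2^2:=\sum_{k\ge2}\frac{k^2v^k}{k!}\|\bQ\nabla^kg(\btheta)\|^2.
\]

For $\calV_1$, apply Lemma \ref{lem:hermite} with $\bPi=\bP$, $u=t$ and
$h(\bx)=f_\le(\bx)-f(\btheta)-\ip{\nabla f(\btheta)}{\bx-\btheta}$. The functions $\calS h$ and $g$ differ by an affine function. By \eqref{taylor}, $|h(\btheta+\by)|\le|\mu|\{\|\bzeta\|>R\}+H\|\by\|^\beta$. Moreover $\EE\|\bP\bxi\|^{2\beta}\le(N(N+2))^{\beta/2}\le3N^\beta$. Since $k\lambda^{-k}\le2\lambda^{-2}$ for $k\ge2$,
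\begin{equation}\label{V1}
\calV_1^2\le6\lambda^{-2}\Delta^2.
\end{equation}

For $\calV_2$, apply Lemma \ref{lem:mixed} with $\Phi=R^{k-s}$, to $g$ if $k\ge s$ and to $\calS f_>$ if $k<s$. This gives
\begin{equation}\label{Qg}
\|\bQ\nabla^kg\|\le
\begin{cases}
BR^{k-s}N^{-1/2},&k\ge s,\\
BR^{k-s}N^{-1/2}+\|\bQ\nabla^k\calS f\|,&2\le k<s.
\end{cases}
\end{equation}
The terms common to both cases satisfy
\begin{equation}\label{V2}
\sum_{k\ge2}\frac{k^2v^k}{k!}\frac{B^2R^{2k-2s}}N\le(\lambda^2+\lambda)e^\lambda\frac{B^2R^{-2s}}N\le2\Gamma^2.
\end{equation}

It remains to treat the finitely many $k$ with $2\le k<s$. For these the Fourier norm alone is not enough, and we use the gradient bound. Let $p=\lceil s\rceil$ and $u=ve^{\lambda/s}$, and write
\[
\calS f=(I-\calH_u)^p\calS f-\sum_{j=1}^p(-1)^j\binom pj\calH_{ju}\calS f.
\]
Apply Lemma \ref{lem:hermite} with $\bPi=\bI_d$ to each coordinate of $\nabla\calS f$, and sum over the coordinates. As $\|\nabla\calS f\|\le L$,
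\[
\|\nabla^k\calH_{ju}\calS f\|^2\le(k-1)!\,u^{-(k-1)}L^2.
\]
Next, $(1-e^{-u\|\bzeta\|^2/2})^p\le(1\wedge u\|\bzeta\|^2)^p\le(u\|\bzeta\|^2)^{(s-k)/2}$. So Lemma \ref{lem:mixed} gives
\[
\|\bQ\nabla^k(I-\calH_u)^p\calS f\|\le u^{(s-k)/2}BN^{-1/2}.
\]
Since $k\ge2$ and $v^{s/2}=\lambda^{s/2}R^{-s}$, these two bounds imply
\[
v^{k/2}\|\bQ\nabla^k\calS f\|\lesssim L\sqrt v\,e^{-\lambda/(2s)}+\lambda^{s/2}e^{-\lambda/s}\cdot e^{\lambda/2}N^{-1/2}BR^{-s}\lesssim\calE.
\]
Together with \eqref{V1}--\eqref{V2}, this proves \eqref{step2}.

\medskip\noindent\emph{Step 3: the stochastic expansion.}
Define $f^\circ$ and $\bG^\circ$ by replacing $\hat e(\bzeta)$ with $e^{i\ip{\bzeta}{\btheta}}W(\bzeta)$ in \eqref{fhat}. By Lemma \ref{lem:pilot}, Minkowski's inequality and $2^{1-M}\le n^{-1/2}\le N^{-1/2}$,
\begin{equation}\label{ideal}
\|\hat f-f^\circ\|_{L^2}\le2^{1-M}BR^{-s}\le\Gamma,\qquad
\|\hat\bG-\bG^\circ\|_{L^2}\le2^{1-M}BR^{1-s}\le\sqrt n\,\Gamma.
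\end{equation}
Integrating term by term,
\[
f^\circ=\sum_{k=0}^{M-1}\frac1{k!}\binom mk^{-1}\sum_{j_1<\dots<j_k\le m}\ip{\nabla^kg(\btheta)}{\beps_{j_1}\otimes\dots\otimes\beps_{j_k}}.
\]
So $\EE f^\circ=g(\btheta)$, and \eqref{b1} follows from \eqref{step1} and \eqref{ideal}.

Summands with different index sets are orthogonal in $L^2$. For any tensor $\bT$,
\[
\EE\ip{\bT}{\beps_1\otimes\dots\otimes\beps_k}^2=\ip{\bT}{\bSigma^{\otimes k}\bT}\le\|\bT\|^2.
\]
The term of order $k$ therefore has second moment at most
\[
(k!)^{-2}\binom mk^{-1}\|\nabla^kg(\btheta)\|^2\le\frac{v^k}{k!}\|\nabla^kg(\btheta)\|^2.
\]
The same computation applies to each coordinate of $\bG^\circ$. With $\bar\beps_m:=m^{-1}\sum_{j\le m}\beps_j$, we get
\begin{equation}\label{chaos}
\|f^\circ-g(\btheta)-\ip{\nabla g(\btheta)}{\bar\beps_m}\|_{L^2}\le\calV,\qquad
\|\bG^\circ-\nabla g(\btheta)\|_{L^2}\le v^{-1/2}\calV.
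\end{equation}
Bound \eqref{b3} follows from \eqref{step1}, \eqref{step2}, \eqref{ideal} and \eqref{chaos}. For \eqref{b2} we also use
\begin{align*}
\|\ip{\nabla g(\btheta)-\nabla f(\btheta)}{\bar\beps_m}\|_{L^2}&\le\sqrt v\,\|\nabla g(\btheta)-\nabla f(\btheta)\|\le\calE,\\
\|\ip{\nabla f(\btheta)}{\bar\beps_m-\bar\beps}\|_{L^2}&\le L\sqrt{K/(mn)}\lesssim Ln^{-1/2-1/5}\le\calE.
\end{align*}
The last inequality holds because $\lambda\le\log n$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The tuning \eqref{tuning} is admissible for large $n$. With constants depending on $s$ and $\beta$, it gives
\begin{equation}\label{tuned}
R^2\asymp n\log n,\qquad (tN)^{\beta/2}\lesssim n^{-1/2-(\beta-1)/6}\log n,\qquad \Gamma\lesssim n^{-\gamma/3}B(n\log n)^{-s/2}.
\end{equation}
Since $\gamma/(5s)<(\beta-1)/6$, the sum $\Delta+\Gamma+\calE$ is bounded by the right side of \eqref{linear}. Adding \eqref{b1} and \eqref{b2} proves \eqref{linear}. Under \eqref{cond} this bound is $o(\sigma_f(\btheta))$. The variable $\ip{\nabla f(\btheta)}{\bar\beps}$ has $L^2$ norm exactly $\sigma_f(\btheta)$, which gives \eqref{eff}. Asymptotic normality follows from the Lindeberg--Feller theorem. \qed

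\subsection{Proof of Theorem \ref{thm:rate}}
Write $\ell=\log n$.

\medskip\noindent\emph{Upper bound.}
By \eqref{linear}, $\calR^{1/2}\lesssim n^{-1/2}+\rho$. We must show the same with $\rho_0k_*^{\beta/2}$ in place of $\rho$.

Suppose first that $k_*\le\gamma\ell/3$. Then $k_*=\log(e+\rho/\rho_0)$, so $n^{-\gamma/3}\rho\le e^{-k_*}\rho\le\rho_0$. Use the tuning \eqref{tuning}, put $u=2k_*/R^2$, and apply our estimator to $\calH_uf$, which belongs to the same class as $f$. Its Fourier mass outside the ball of radius $R$ is at most $e^{-k_*}BR^{-s}\lesssim\rho_0$. Also $\Gamma\lesssim\rho_0$ by \eqref{tuned}. By Theorem \ref{thm:bias}, $\calH_uf(\btheta)$ is estimated with $L^2$ error $\lesssim n^{-1/2}+\rho_0$. Finally, \eqref{taylor} gives
\[
|\calH_uf-f|\le H(ud)^{\beta/2}\lesssim\rho_0k_*^{\beta/2}.
\]

Suppose now that $k_*>\gamma\ell/3$, so that $\rho_0k_*^{\beta/2}\asymp(d/n)^{\beta/2}$. Compute the plug-in estimator on each of five disjoint subsamples of size $n'=\lfloor n/5\rfloor$. By \eqref{taylor}, each has mean absolute error at most $e_0:=L/\sqrt{n'}+H(d/n')^{\beta/2}$. The error of their median exceeds $x$ with probability at most $10(e_0/x)^3$. Its second moment is thus at most $21e_0^2$, as required.

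\medskip\noindent\emph{Lower bound.}
Take standard Gaussian noise, so that $\bar\bx\sim\calN(\btheta,\bI_d/n)$ is sufficient. We use the following standard fact. Suppose that $f$ is constant under each of two priors, that the two values differ by $2a$, and that the two marginal laws of $\bar\bx$ are at total variation distance ${\rm TV}$. Then, under the equal mixture of the priors,
\begin{equation}\label{lecam}
\text{Bayes risk}\ \ge\ a^2(1-{\rm TV}).
\end{equation}
To see this, bound both marginal densities below by their minimum and use $(T-a)^2+(T+a)^2\ge2a^2$. Taking $f=c\sin\theta_1$ with a small constant $c$, and $\theta_1\in\{0,n^{-1/2}\}$, gives $\calR\gtrsim n^{-1}$.

For the term $\psi^2$ we put priors on cosets of a lattice. The next lemma is a form of the smoothing argument of Micciancio and Regev \cite{MR}.

\begin{lemma}\label{lem:prior}
Let $\calL\subset\RR^k$ be a lattice of full rank, and let $\calL^\perp:=\{\bzeta:\ip{\bzeta}{\bx}\in2\pi\ZZ\text{ for all }\bx\in\calL\}$. Suppose that, for some $\kappa>0$,
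\[
q:=\sum_{\bzeta\in\calL^\perp\setminus\{0\}}\exp\Big(-\frac{\kappa\|\bzeta\|^2}{2(1+\kappa)n}\Big)\le\frac13.
\]
Then every coset $\bz+\calL$ carries a probability measure $\pi_{\bz}$ with second moment at most $2k(1+\kappa)/n$ such that the laws $p_{\bz}:=\pi_{\bz}*\calN(0,\bI_k/n)$ satisfy ${\rm TV}(p_0^{\otimes J},p_{\bz}^{\otimes J})\le3q\sqrt J$ for all $J\ge1$.
\end{lemma}

The factor $k_*^{\beta/2}$ comes from dense lattices in dimension about $k_*$. By the Conway--Thompson theorem \cite[Chapter II, Theorem 9.5]{MH}, there is an absolute constant $c_0\in(0,1/2]$ with the following property. For every $k\ge1$ there is a self-dual lattice $\calL_k\subset\RR^k$, that is, $\calL_k^\perp=2\pi\calL_k$, whose nonzero vectors have length at least $2c_0\sqrt k$.

\begin{lemma}\label{lem:periodic}
For $x\ge2$,
\begin{equation}\label{theta}
\sum_{\by\in\calL_k\setminus\{0\}}e^{-x\|\by\|^2/c_0^2}\le e^{-xk}.
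\end{equation}
Moreover, there are a smooth $\calL_k$-periodic function $h$, a point $\bz\in\RR^k$ and a constant $C_1=C_1(s)>0$ such that
\[
h(0)-h(\bz)\ge\tfrac12,\qquad \|\nabla h\|\lesssim k^{-1/2},\qquad \|\nabla^2h\|_{op}\lesssim k^{-1},\qquad \|h\|_{s,\infty,1}\le e^{C_1k}.
\]
\end{lemma}

If $d<\ell$, then $\psi\le(d/n)^{\beta/2}\lesssim n^{-1/2}$ and we are done. If $d>\lceil n\ell\rceil$, then using only $\lceil n\ell\rceil$ coordinates does not change $1\wedge\psi=1\wedge\rho$. So assume $\ell\le d\le\lceil n\ell\rceil$. For an integer $1\le k\le\ell$, take $J=\lfloor d/k\rfloor$ disjoint blocks $\btheta^{(j)}$ of $k$ coordinates, and define
\[
f(\btheta):=\frac aJ\sum_{j=1}^Jh(\omega\btheta^{(j)}),\qquad \omega^2:=\frac{2n\ell}{\pi^2c_0^2k},\qquad \delta^2:=\frac{kd}{n\ell}.
\]
Lemma \ref{lem:periodic} and the block structure give
\[
\|\nabla f\|\lesssim a/\delta,\qquad \|\nabla^2f\|_{op}\lesssim a/\delta^2,\qquad \|f\|_{s,\infty,1}\lesssim a(n\ell)^{s/2}e^{C_1k}.
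\]
The first two bounds imply
\begin{equation}\label{interp}
\|\nabla f(\bx)-\nabla f(\by)\|\lesssim\frac a\delta\Big(1\wedge\frac{\|\bx-\by\|}\delta\Big)\le\frac a{\delta^\beta}\|\bx-\by\|^{\beta-1}.
\end{equation}
Note that $\delta^\beta=\rho_0k^{\beta/2}$ and $1\wedge\delta^\beta\le\delta$. Hence $f\in\calF^{s,\beta}(B,L,H)$ if
\[
a=c\min\{1,\ \rho_0k^{\beta/2},\ \rho e^{-C_1k}\}
\]
with a small enough constant $c$.

Apply Lemma \ref{lem:prior} to $\omega^{-1}\calL_k$ with $\kappa=1$. By \eqref{theta} with $x=2\ell/k$, we have $q\le n^{-2}$, so $3q\sqrt J\le1/2$. Under the priors $\pi_0^{\otimes J}$ and $\pi_{\bz/\omega}^{\otimes J}$, the function $f$ equals $ah(0)$ and $ah(\bz)$ respectively. By \eqref{lecam}, $\calR\gtrsim a^2$.

Choose $k=1\vee\lfloor k_*/(C_1+1)\rfloor$, so that $k\asymp k_*$. If $k=1$, then $a\asymp1\wedge\rho_0\wedge\rho\asymp1\wedge\psi$. If $k\ge2$, then $e+\rho/\rho_0\ge e^{(C_1+1)k}\ge2e$. Hence $\rho e^{-C_1k}\ge\rho_0e^k/2\ge\rho_0k^{\beta/2}/2$, and again $a\gtrsim1\wedge\psi$. \qed

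\subsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:sharp}}
The assumptions give $\Lambda\to\infty$. They also give $a_*=bn^{-1/2}\Lambda^{-s/2}\to0$. This is clear when $b\le n^{1/4}$, and otherwise $\Lambda\ge\frac14\log n$, so that $a_*\lesssim B(n\log n)^{-s/2}$.

\medskip\noindent\emph{Upper bound.}
With the stated tuning, $R^2=(1+o(1))n\Lambda$. Hence $BR^{-s}=(1+o(1))a_*$ and $\Gamma\le\lambda^{-1/2}BR^{-s}=o(a_*)$. Since $(e^\Lambda/n)^{\beta/2}=(e+b)n^{-1/2}$,
\[
(tN)^{\beta/2}\lesssim\Lambda^{-(s+1)\beta/2}(e+b)n^{-1/2}=o(n^{-1/2}+a_*).
\]
In particular $tN\to0$. So $N\le n$ and $\lambda\le\log n$ for large $n$, and Theorem \ref{thm:bias} applies. The absolute bias is at most $a_*+o(n^{-1/2}+a_*)$, and the standard deviation is at most $Ln^{-1/2}+o(n^{-1/2}+a_*)$. Both bounds are uniform in $f$, $\btheta$ and the noise law. Squaring and adding gives the upper bound in \eqref{exact}.

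\medskip\noindent\emph{Lower bound.}
We use the van Trees inequality \cite{GL} in the following form. Consider a one-dimensional Gaussian shift with parameter $y$ and Fisher information $I_0$, and the prior density $r^{-1}\cos^2(\pi y/(2r))$ on $[-r,r]$. For a continuously differentiable $\varphi$ and any estimator $T$,
\begin{equation}\label{vt}
\EE(T-\varphi(y))^2\ge\frac{(\EE\varphi'(y))^2}{I_0+\pi^2/r^2}.
\end{equation}

Fix $\kappa\ge2$. If $\beta>1$, put $L_1=(1-1/\kappa)L$ and fix $\nu\in(0,1]$ with $2L\nu^{\beta-1}\le H/2$. If $\beta=1$, put $L_1=0$ and $\nu=1$; nothing is lost, because then $na_*^2=b^2\Lambda^{-s}\to\infty$. The function
\[
f_1(\btheta):=L_1\nu^{-1}\sin(\nu\theta_1)
\]
has norm at most $L_1/\nu$, gradient bounded by $L_1$, and H\"older constant at most $H/2$. By \eqref{vt} with $r=n^{-1/4}$, its Bayes risk is at least $(1-o(1))L_1^2/n$.

By passing to subsequences, we may assume that either $b<1$ for all $n$ or $b\ge1$ for all $n$. In the first case $\beta>1$ and $a_*^2=o(1/n)$, so it suffices to use $f_1$ and let $\kappa\to\infty$.

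In the second case $\log D=\Lambda+O(\log\Lambda)$. Since $D=o(d)$, we can choose integers $J\le d-1$ with $J/D\to\infty$ and $\log J=(1+o(1))\Lambda$. Set
\[
\omega:=(1+1/\kappa)\sqrt{n\log J},\qquad a:=(1-1/\kappa)B\omega^{-s},\qquad
f_2(\btheta):=\frac aJ\sum_{j=2}^{J+1}\cos(\omega\theta_j).
\]
Then $a/a_*\to(1-1/\kappa)(1+1/\kappa)^{-s}$ and $\|f_2\|_{s,\infty,1}=(1-1/\kappa)B$. With $\delta:=\sqrt J/\omega$, we have $\|\nabla f_2\|\le a/\delta$ and $\|\nabla^2f_2\|_{op}\le a/\delta^2$. Since $\delta^2\asymp(J/D)a_*^{2/\beta}$ and $a_*\to0$, both $a/\delta$ and $a/\delta^\beta$ tend to zero. By \eqref{interp} and $B\to\infty$, the function $f=f_1+f_2$ lies in $\calF^{s,\beta}(B,L,H)$ for large $n$.

Apply Lemma \ref{lem:prior} with $k=1$, $\calL=(2\pi/\omega)\ZZ$ and shift $\pi/\omega$. Here
\[
q=2\sum_{j\ge1}J^{-j^2(1+1/\kappa)/2}=o(J^{-1/2}),
\]
so the total variation distance tends to zero. Under the two product priors, $f_2$ equals $a$ and $-a$. By \eqref{lecam}, its Bayes risk under their mixture is at least $(1-o(1))a^2$.

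Draw $\theta_1$ independently of $(\theta_2,\dots,\theta_{J+1})$, and set the other coordinates to zero. The two groups remain independent given $\bar\bx$, so the posterior variances of $f_1$ and $f_2$ add. Therefore
\begin{equation}\label{bayes}
\inf_T\sup_{\btheta}\EE(T-f(\btheta))^2\ge(1-o(1))(L_1^2/n+a^2).
\end{equation}
Letting $\kappa\to\infty$ proves the theorem.

\medskip\noindent\emph{The corollary.}
Here $\Lambda=(1+o(1))(1-1/\beta)\log n$, so $na_*^2\to c^2(\beta/(\beta-1))^s$ and $D\asymp n^{1-1/\beta}\log n$. The first claim follows from \eqref{exact}.

For the second claim, note that $D=o(n)$, so we may also require $J=o(n)$. The two product priors then have second moments at most $2(1+\kappa)J/n\to0$. Conditioning each of them on the ball of radius $1/2$ changes it by $o(1)$ in total variation. Hence \eqref{bayes} holds with the supremum restricted to $\|\btheta\|\le1$. On this ball $\|\nabla f\|\ge L_1\cos1\ge L/4$ and $\sigma_f^2\le L^2/n$. It remains to fix $\kappa$ so large that $L_1^2+\lim na^2>L^2$. \qed

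\subsection{Proof of Theorem \ref{thm:student}}
Condition \eqref{cond} is unchanged when $n$ is halved. By \eqref{b3} and the proof of Theorem \ref{thm:main}, $\|\hat\bG-\nabla f(\btheta)\|_{L^2}=o(w)$. Let $w_0^2$ be the empirical variance of $\ip{\nabla f(\btheta)}{\bx_j}$ over the second half of the sample. The empirical standard deviation is a seminorm that vanishes on constants, and $\hat\bG$ is independent of the second half. Hence
\[
\EE(\hat w-w_0)^2\le\EE\ip{\hat\bG-\nabla f(\btheta)}{\beps_n}^2\le\EE\|\hat\bG-\nabla f(\btheta)\|^2=o(w^2).
\]
Let $Y_j=\ip{\nabla f(\btheta)}{\beps_j}/w$. Their average tends to $0$ in $L^2$. By \eqref{lind}, the average of $Y_j^2\mathbf 1\{|Y_j|>\eta\sqrt n\}$ tends to $0$ in $L^1$. The average of $Y_j^2\mathbf 1\{|Y_j|\le\eta\sqrt n\}$ has mean $1-o(1)$ and variance at most $2\eta^2$. As $\eta$ is arbitrary, $w_0/w\to1$ in probability. Theorem \ref{thm:main} and Slutsky's lemma complete the proof. \qed

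\subsection{Proof of Technical Lemmas}\label{sec:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Assume $\bzeta\ne0$, and put $\delta=\ip{\bzeta}{\btheta}-c(\bzeta)$ and $z=\|\bzeta\|$. If $|\delta|>x$, then more than half of the $K$ pilot observations satisfy $|\ip{\bzeta}{\beps_j}|>x$. Chebyshev's inequality and a union bound give $\PP(|\delta|>x)\le(2z/x)^K$. Integrating this tail bound, for $0<p\le2M$,
\[
\EE|\delta|^p\le\frac K{K-p}(2z)^p\le2(2z)^p.
\]
Substitute $\ip{\bzeta}{\bx_j}-c(\bzeta)=\ip{\bzeta}{\beps_j}+\delta$ in \eqref{ehat}. The average of the products of order $k$ becomes $\sum_{r\le k}\binom kr\delta^{k-r}U_r(\bzeta)$. Therefore
\[
\hat e(\bzeta)=e^{ic(\bzeta)}\sum_{r<M}\frac{i^r}{r!}U_r(\bzeta)\sum_{p<M-r}\frac{(i\delta)^p}{p!}.
\]
The inner sum differs from $e^{i\delta}$ by at most $|\delta|^{M-r}/(M-r)!$. Also $U_r(\bzeta)$ is independent of $\delta$, and $\|U_r(\bzeta)\|_{L^2}\le z^r$. Thus
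\[
\|\hat e(\bzeta)-e^{i\ip{\bzeta}{\btheta}}W(\bzeta)\|_{L^2}
\le\sqrt2\sum_{r<M}\frac{z^r(2z)^{M-r}}{r!\,(M-r)!}
\le\sqrt2\,\frac{(3z)^M}{M!}\le\sqrt2\Big(\frac{3ez}M\Big)^M.
\]
The claim follows because $R\le\sqrt{n\log n}\le M/20$, $3e<10$ and $M\ge s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mixed}]
Put $\bu=\bzeta/\|\bzeta\|$ and $\nu(d\bzeta)=\|\bzeta\|^s|\mu|(d\bzeta)$. Then $\nu$ has mass at most $B$ and $\bA=\int\bu\bu^Td\nu$. Let $\bT$ be a complex tensor of order $k$ and norm one, viewed as a $d^{k-1}\times d$ matrix acting on its first index. Its pairing with $\bQ\bu\otimes\bu^{\otimes(k-1)}$ has modulus at most $\|\bT\bQ\bu\|$. By the Cauchy--Schwarz inequality and \eqref{QAQ}, its pairing with the tensor in the lemma has modulus at most
\[
\Phi\int\|\bT\bQ\bu\|\,d\nu\le\Phi\sqrt{B\,{\rm tr}(\bT\bQ\bA\bQ\bT^*)}\le\Phi BN^{-1/2}.
\]
Take the supremum over $\bT$.
\end{proof}

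\begin{proof}[Proof of Lemma \ref{lem:hermite}]
Use orthonormal coordinates on the range of $\bPi$. For a multi-index $\alpha$, let ${\rm He}_\alpha$ be the Hermite polynomial in these coordinates, whose squared Gaussian norm is $\alpha!$. Differentiating the Gaussian density gives
\[
u^{|\alpha|/2}\partial^\alpha h_u(\btheta)=\EE\big[h(\btheta+\sqrt u\,\bPi\bxi)\,{\rm He}_\alpha(\bPi\bxi)\big].
\]
The claim is now Parseval's identity, since $\|\nabla_{\bPi}^kh_u\|^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}(\partial^\alpha h_u)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Let $\phi_u$ be the density of $\calN(0,u\bI_k)$, let $V$ be the covolume of $\calL$, and put $u_0=\kappa/((1+\kappa)n)$. By Poisson summation, for all $u\ge u_0$ and all $\by$,
\[
V\sum_{\bx\in\calL}\phi_u(\bx+\by)=\sum_{\bzeta\in\calL^\perp}e^{-u\|\bzeta\|^2/2}e^{i\ip{\bzeta}{\by}}\in[1-q,1+q].
\]
Let $\pi_{\bz}$ have weights proportional to $\phi_{\kappa/n}$ on $\bz+\calL$. We have
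\[
\phi_{\kappa/n}(\bx)\phi_{1/n}(\by-\bx)=\phi_{(1+\kappa)/n}(\by)\,\phi_{u_0}\Big(\bx-\frac{\kappa\by}{1+\kappa}\Big).
\]
Sum over the coset and divide by the normalizing constant. This shows that the density $p_{\bz}$ is within a factor $r:=(1+q)/(1-q)\le1+3q\le2$ of $\phi_{(1+\kappa)/n}$. The second moment of $\pi_{\bz}$ is at most that of $p_{\bz}$, hence at most $2k(1+\kappa)/n$.

Also $|\sqrt{p_{\bz}/p_0}-1|\le r-1$, so $\int(\sqrt{p_{\bz}}-\sqrt{p_0})^2\le9q^2$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:periodic}]
Put $r=c_0\sqrt k$. The open balls of radius $r$ around the lattice points are disjoint. Comparing volumes, for $j\ge1$ at most $(2j+3)^k\le e^{2jk}$ lattice points satisfy $2rj\le\|\by\|<2r(j+1)$. So for every $x>0$,
\begin{equation}\label{pack}
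\sum_{\by\in\calL_k\setminus\{0\}}e^{-x\|\by\|^2/c_0^2}\le\sum_{j\ge1}e^{k(2j-4xj^2)}\le\Big(\sum_{j\ge1}e^{2j-4xj^2}\Big)^k.
\end{equation}
For $x\ge2$ the last sum is at most $\sum_{j\ge1}e^{-3xj}\le e^{-x}$, which proves \eqref{theta}.

Define
\[
h_0(\bx):=\sum_{\by\in\calL_k}\big(1-\|\bx-\by\|^2/r^2\big)_+^2.
\]
The summands are nonzero on disjoint balls. Hence $0\le h_0\le1$, $\|\nabla h_0\|\le2/r$, and $\nabla h_0$ is Lipschitz with constant $8/r^2$. Moreover $h_0(0)=1$, and $h_0(\bz)=0$ for any $\bz$ with $\|\bz\|=r$.

Let $h=\calH_uh_0$ on $\RR^k$, with $u=c_0^2/64$. It inherits the bounds on the derivatives. Also $|h-h_0|\le(2/r)\sqrt{uk}=1/4$, so $h(0)-h(\bz)\ge1/2$. The Fourier coefficient of $h$ at the frequency $2\pi\by$, $\by\in\calL_k$, has modulus at most $e^{-2\pi^2u\|\by\|^2}$. Therefore
\[
\|h\|_{s,\infty,1}\le C_s\sum_{\by\in\calL_k}e^{-\pi^2u\|\by\|^2}\le e^{C_1k},
\]
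by \eqref{pack} with $x=\pi^2/64$.
\end{proof}

\end{document}
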